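\documentclass{article}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}

\title{Elicitability of Risk Measures on Location--Scale Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk measure is elicitable on a class of distributions if, on that class, it uniquely minimizes the expectation of a nonnegative score. The known axiomatizations of expectiles and $L^q$-quantiles, for instance as translation invariant Orlicz premia, use mixtures or two-point distributions. We ask how far the class can be reduced.
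First, we prove that on a location--scale model every elicitable, translation invariant and positively homogeneous functional is an $L^q$-quantile with $q>0$. Here the score must grow at most polynomially in the observation, and the distributions must have enough moments and smooth positive densities near the value of the functional.
Next, for Student distributions with degrees of freedom in an open interval, we obtain an exact characterization with no growth assumption. Average Value-at-Risk is elicitable on no such model, although at levels of at least $1/2$ it is elicitable when the degrees of freedom take only two values.
Finally, for a bounded open interval in $(1,+\infty)$, elicitability forces law-invariant coherent risk measures on $L^1$ to agree with expectiles on the model if and only if the interval starts at $1$.
\end{abstract}

\section{Introduction}

Most impossibility results in forecast evaluation go back to the observation of Osband (\cite{O85}) that an elicitable functional has convex level sets (CxLS) with respect to mixtures. This is how one shows that Average Value-at-Risk (AV@R) is not elicitable on its own (\cite{W06}, \cite{G11}), and that the elicitable coherent risk measures are expectiles (\cite{BB15}, \cite{Z16}, \cite{DBBZ16}).

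Ayg\"un, Bellini and Laeven (\cite{ABL23}) reach expectiles through return risk measures. They show that an identifiable return risk measure is an Orlicz premium (their Theorem~36), and that a convex, translation invariant Orlicz premium with increasing Orlicz function is an expectile (their Theorem~26). Theorem~12 of \cite{ABL26} removes convexity: for continuous and strictly increasing Orlicz functions, translation invariance leaves exactly the $L^q$-quantiles with $q>1$. The link between scale equivariance and power losses also appears in \cite{BL75}.

The two proofs in \cite{ABL23} evaluate the risk measure on two-point distributions. Forecasters, however, often work within a parametric model, such as the Student distributions with unknown location, scale and degrees of freedom. This model contains no two-point distributions. It also contains no proper mixture of two of its members, since distinct Student densities have distinct complex singularities and are therefore linearly independent. Every functional thus has the CxLS property on it, and the arguments above do not apply. On a single location--scale family with positive density there is indeed no obstruction, because AV@R is then a fixed quantile (see e.g., \cite{LW23}). We determine how much of the collapse to $L^q$-quantiles and expectiles survives between these extremes.

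Our first result is a necessary condition for general location--scale models (Theorem~\ref{th:general}). Under a growth condition on the score, and moment and local smoothness conditions on the model, an elicitable, translation invariant and positively homogeneous functional must be an $L^q$-quantile. We do not assume that the functional is monotone or continuous, nor that the score is continuous, or even measurable, in the forecast.

Second, we characterize these functionals on Student models whose degrees of freedom range over an open interval $N$, however short (Theorem~\ref{th:student}). They are the $L^q$-quantiles with $0<q\le 1+\inf N$. It follows that AV@R is not elicitable on such a model. In the opposite direction, at levels of at least $1/2$ we construct a strictly consistent score for AV@R on the union of any two Student location--scale families with finite mean.

Third, we locate the limit of the collapse to expectiles (Theorem~\ref{th:coherent}). It holds on the model when $\inf N=1$. For every bounded $N$ with $\inf N>1$, we construct a coherent risk measure that is elicitable on the model and agrees with no expectile on it.

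We know of no earlier characterization for these models. Non-elicitability on a nonconvex class was proved in \cite{HF22} for the mode and unimodal distributions. Our proof starts from the first-order condition underlying Osband's principle (\cite{O85}, \cite{FZ16}). Two different shapes turn it into a convolution equation on the group of dilations, which we treat with the Carleman transform from the theory of mean-periodic functions (\cite{K59}). Since excess expected scores are nonnegative, Landau's theorem gives the transform a real pole. Its position is $q-1$.

Section~\ref{sec:models} contains the definitions. Section~\ref{sec:general} proves the necessary condition, and Section~\ref{sec:student} treats Student models. Two auxiliary proofs are collected in the Appendix.

\section{Location--scale models}\label{sec:models}

Random variables represent losses. All functionals are law invariant, and we write $Y\in\F$ if the distribution of $Y$ belongs to $\F$. For $p\in\R$ we put $y_+^p=y^p1_{\{y>0\}}$ and $y_-^p=(-y)_+^p$.

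\begin{definition}
A location--scale model is a nonempty set $\F$ of distributions on $\R$ such that $Y\in\F$ implies $\mu+\sigma Y\in\F$ for all $\mu\in\R$ and $\sigma>0$. A functional $\rho\colon\F\to\R$ is equivariant if it is translation invariant and positively homogeneous, that is, $\rho(\mu+\sigma Y)=\mu+\sigma\rho(Y)$.
\end{definition}

\begin{definition}\label{def:eli}
A functional $\rho$ is elicitable on $\F$ if there is a function $S\colon\R^2\to[0,+\infty)$, Borel in its second argument, such that
\[
\E[S(\rho(Y),Y)]<\E[S(x,Y)]\qquad\text{for all }Y\in\F\text{ and }x\ne\rho(Y).
\]
Such an $S$ is called strictly consistent.
\end{definition}

In \cite{ABL23} it is also required that $S(x,y)=0$ exactly when $x=y$. Our negative results do not need this, and the scores that we construct satisfy it.

\begin{definition}
For $q>0$ and $\tau\in(0,1)$, let $\Lambda_{q,\tau}(y)=\tau y_+^q+(1-\tau)y_-^q$. Let $Y$ be a random variable, with $\E|Y|^{q-1}<+\infty$ if $q>1$. An $L^q$-quantile of $Y$ at level $\tau$ is a minimizer of
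\begin{equation}\label{eq:Lq}
x\mapsto\E[\Lambda_{q,\tau}(Y-x)-\Lambda_{q,\tau}(Y)].
\end{equation}
\end{definition}

The terminology is that of \cite{C96}, extended to $q<1$. Quantiles correspond to $q=1$ and expectiles to $q=2$. For integrable $Y$ with quantile function $F^{-1}$ and $\alpha\in[0,1)$, we write $AV@R_\alpha(Y)=(1-\alpha)^{-1}\int_\alpha^1F^{-1}(s)\diff s$.

\section{A necessary condition for elicitability}\label{sec:general}

\begin{theorem}\label{th:general}
Let $\rho$ be an equivariant functional on a location--scale model $\F$, with a strictly consistent scoring function $S$. Assume that, for some $\kappa>0$,
\begin{enumerate}[label={\alph*}),itemsep=0pt]
\item $\int S(x,y)(1+|y|)^{-1-\kappa}\diff y<+\infty$ for each $x\in\R$;
\item each $Y\in\F$ has a finite absolute moment of some order greater than $\kappa$;
\item each $Y\in\F$ has a positive $C^\infty$ density in a neighborhood of $\rho(Y)$.
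\end{enumerate}
Then there exist $q\in(0,\kappa+1)$ and $\tau\in(0,1)$ such that, for every $Y\in\F$, $\rho(Y)$ is an $L^q$-quantile of $Y$ at level $\tau$.
\end{theorem}

The proof occupies the rest of this section, and the hypotheses of the theorem remain in force throughout. If $P(Y>\rho(Y))$ is constant on $\F$, then $\rho$ is a quantile at a level in $(0,1)$, and the conclusion holds with $q=1$. We may therefore fix $X_1,X_2\in\F$ with
\begin{equation}\label{eq:two}
\rho(X_1)=\rho(X_2)=0,\qquad P(X_1>0)\ne P(X_2>0).
\end{equation}

\subsection{Regularization}

Let $\C$ be the Banach space of $C^1$ functions $\phi$ on $\R$ for which
\[
(1+|y|)^{1+\kappa}\big(|\phi(y)|+|\phi'(y)|\big)
\]
vanishes at infinity, normed by the supremum of this expression. The subspace $C_c^\infty(\R)$ is dense. The translations $A_h\phi(y)=\phi(y-h)$ and dilations $D_\sigma\phi(y)=\sigma^{-1}\phi(y/\sigma)$ act strongly continuously on $\C$, and
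\begin{equation}\label{eq:norm}
\|D_\sigma\phi\|\le\max(\sigma^{-2},\sigma^\kappa)\|\phi\|,\qquad A_{\sigma h}D_\sigma=D_\sigma A_h.
\end{equation}

Let $\K$ be the set of densities of products $\Theta X$, where $X\in\F$, $\rho(X)=0$, and $\Theta$ is independent of $X$ with a density $\theta\in C_c^\infty(0,+\infty)$. This set is invariant under dilations. Each $f\in\K$ is smooth, belongs to $\C$ and satisfies $f(0)>0$. To see this, write the law of $X$ as $\chi(y)\diff y+m$, where $0\le\chi\in C_c^\infty(\R)$, $\chi(0)>0$, and the measure $m\ge0$ vanishes near $0$. Then
\[
f(y)=\int\theta(t)D_t\chi(y)\diff t+\int\theta(y/z)|z|^{-1}m(\mathrm{d}z).
\]
The last integral involves only values of $|z|$ comparable to $|y|$. Hence $|f(y)|+|f'(y)|\le C|y|^{-1}P(|X|\ge|y|/C)$ for large $|y|$, and b) applies.

For $f\in\K$, the quantity
\[
U_f(x,\mu)=\int S(x,y)f(y-\mu)\diff y=\int\theta(t)\E[S(x,\mu+tX)]\diff t
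\]
is finite by a). Since $\rho(\mu+tX)=\mu$, strict consistency gives
\begin{equation}\label{eq:U}
U_f(x,\mu)>U_f(\mu,\mu)\qquad\text{for }x\ne\mu.
\end{equation}
The next lemma replaces $S$ by a measure for which an averaged form of \eqref{eq:U} holds. Its proof is a category argument, given in the Appendix.

\begin{lemma}\label{lem:reg}
There are a bounded open interval $J$ and a positive measure $\Sigma$ on $J\times\R$, with $\int(1+|y|)^{-1-\kappa}\diff\Sigma<+\infty$, that have the following property. Put
\[
B(w,\phi)=\int w(x)\phi(y-x)\diff\Sigma(x,y),\qquad
R_f(w,h)=B(A_{-h}w,A_hf)-B(w,f).
\]
Then $R_f(w,h)\ge0$ whenever $f\in\K$, $w\ge0$ and $w,A_{-h}w\in C_c^\infty(J)$. The inequality is strict for at least one such triple $(f,w,h)$.
\end{lemma}

One may think of $R_f(w,h)$ as the cost of a forecast error $h$, averaged over the true location with weight $w$. For $w\in C_c^\infty(J)$ define
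\[
L_w(\phi)=B(w',\phi)-B(w,\phi').
\]
This is a bounded linear functional on $\C$, of norm at most $C\|w\|_{C^1}$. Differentiation under the integral sign gives
\begin{align}
R_f(w,h)&=\int_0^hL_{A_{-s}w}(A_sf)\diff s,\label{eq:RL}\\
L_w(A_hf)&=\frac{\mathrm{d}}{\mathrm{d}h}R_f(A_hw,h)+R_f(A_hw',h),\label{eq:LR}
\end{align}
as long as the translates of $w$ are supported in $J$. If $w\ge0$, then $R_f(w,\cdot)$ is minimal at $0$. Every $w$ is a difference of nonnegative test functions, so we obtain the first-order condition
\begin{equation}\label{eq:foc}
L_w(f)=0\qquad\text{for all }f\in\K,\ w\in C_c^\infty(J).
\end{equation}
Finally, apply \eqref{eq:RL} to $D_\sigma f$ and $h=\sigma c$, and expand $A_{-\sigma s}w$ by Taylor's formula in the $C^1$ norm. By \eqref{eq:norm}, for each $n\ge1$,
\begin{equation}\label{eq:taylor}
\frac{R_{D_\sigma f}(w,\sigma c)}{\sigma}
=\sum_{j=0}^{n-1}\sigma^jL_{w^{(j)}}(D_\sigma\phi_{c,j})+O(\sigma^{n-2}),
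\qquad \phi_{c,j}=\int_0^c\frac{s^j}{j!}A_sf\diff s,
\end{equation}
as $\sigma\downarrow0$, uniformly for bounded $c$.

\subsection{A convolution equation}

\begin{lemma}\label{lem:conv}
There are $\lambda>\kappa$ and a function $k$ on $(0,+\infty)$, with $\int|k(t)|(t^{-3}+t^\lambda)\diff t<+\infty$ and $\int k(t)\diff t\ne0$, such that
\begin{equation}\label{eq:conv}
\int_0^{+\infty}k(t)L_w(D_t\phi)\diff t=0\qquad\text{for all }\phi\in\C,\ w\in C_c^\infty(J).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\lambda>\kappa$ with $\E|X_i|^\lambda<+\infty$ for $i=1,2$, and let $f_i\in\K$ be the density of $\Theta X_i$. The space $\mathcal A=L^1((0,+\infty),(t^{-3}+t^\lambda)\diff t)$ is a commutative algebra under $a\star b=\int a(t)D_tb\diff t$. By \eqref{eq:norm}, the same formula defines $a\star\phi\in\C$, as a Bochner integral, for $a\in\mathcal A$ and $\phi\in\C$. Writing $\phi^\pm(t)=\phi(\pm t)$ for $t>0$, we have $(a\star\phi)^\pm=a\star\phi^\pm$. Put
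\[
[\phi,\psi]=\phi^+\star\psi^--\phi^-\star\psi^+,\qquad
\Pi=(I-2D_2)(I-4D_2)(I-8D_2).
\]
The operator $\Pi$ annihilates $1$, $y$ and $y^2$, so it maps smooth functions to functions that are $O(|y|^3)$ at the origin. Let $\phi\in C_c^\infty(\R)$, $\psi=\Pi\phi$ and $g_i=\Pi f_i$. Then $\psi^\pm,g_i^\pm\in\mathcal A$, and Cramer's rule in $\mathcal A$ gives
\[
[g_1,g_2]\star\psi=[\psi,g_2]\star g_1+[g_1,\psi]\star g_2.
\]
By \eqref{eq:foc}, $L_w$ annihilates every dilate of $g_1$ and $g_2$, and hence the right-hand side. The left-hand side is $k\star\phi$ with $k=\Pi[g_1,g_2]$. This proves \eqref{eq:conv} on $C_c^\infty(\R)$, and by density on $\C$. Since $\Pi$ multiplies integrals over half-lines by $-21$,
\[
\int k(t)\diff t=(-21)^3\big(P(X_1>0)-P(X_2>0)\big),
\]
which is nonzero by \eqref{eq:two}.
\end{proof}

The function $\hat k(z)=\int k(t)t^z\diff t$ is holomorphic for $-3<\re z<\lambda$, and $\hat k(0)\neq0$. For $\re z<-2$, define a holomorphic function $G_w$, with values in the complexified dual of $\C$, by
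\[
G_w(z)\phi=\int_0^1L_w(D_\sigma\phi)\,\sigma^{-z-1}\diff\sigma.
\]

\begin{lemma}\label{lem:mero}
Each $G_w$ extends meromorphically to $\re z<\lambda$. Its poles are zeros of $\hat k$ with real part at least $-2$.
\end{lemma}

\begin{proof}
Let $-3<\re z<-2$. Apply \eqref{eq:conv} to $D_\sigma\phi$, multiply by $\sigma^{-z-1}$ and integrate over $(0,1)$. Fubini's theorem and the substitution $s=t\sigma$ give
\[
\hat k(z)\,G_w(z)\phi=-\int_0^{+\infty}k(t)\int_1^t(t/s)^zL_w(D_s\phi)\frac{\mathrm{d}s}{s}\diff t.
\]
The inner integral is bounded in modulus by $\|L_w\|\|\phi\|\,|\log t|\max(t^{\re z},t^{-2},t^\kappa)$. The right-hand side therefore defines a holomorphic dual-valued function for $-3<\re z<\lambda$.
\end{proof}

\subsection{Extraction of a power loss}

Landau's theorem states that a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of the transform (\cite{W41}, Chapter~II, Theorem~5b). We use it in the following form. Let $r\ge0$, and suppose that $\int_0^{\sigma_0}r(\sigma)\sigma^{-z-1}\diff\sigma$ converges in some left half-plane and extends meromorphically to $\re z<\lambda$. If the extension has no pole in $(-\infty,p)$, where $p\le\lambda$, then the integral converges for all real $z<p$. In particular, the extension is nonnegative there.

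\begin{lemma}\label{lem:pole}
Some $G_w$ has a real pole.
\end{lemma}

\begin{proof}
Suppose not. Fix $f\in\K$, $w\in C_c^\infty(J)$ and $\eta\in C_c^\infty(-M,M)$, and put
\[
g(\sigma)=L_w\big(D_\sigma(\eta*f)\big)=\int\eta(c)L_w(A_{\sigma c}D_\sigma f)\diff c,
\]
where $*$ is ordinary convolution. For small $\sigma$, \eqref{eq:LR} and integration by parts give
\[
g(\sigma)=\int\Big(\eta(c)R_{D_\sigma f}(A_{\sigma c}w',\sigma c)-\frac{\eta'(c)}{\sigma}R_{D_\sigma f}(A_{\sigma c}w,\sigma c)\Big)\diff c.
\]
Choose $0\le v\in C_c^\infty(J)$ that dominates all sufficiently small translates of $|w|$ and $|w'|$. Since $R$ is linear and positive in its first argument, there is $\sigma_0\in(0,1)$ such that, for $\sigma\le\sigma_0$,
\[
|g(\sigma)|\le Cr(\sigma),\qquad r(\sigma)=\int_{-M}^M\frac{R_{D_\sigma f}(v,\sigma c)}{\sigma}\diff c\ge0.
\]
By \eqref{eq:taylor} with $n\ge\lambda+2$, the transform $\int_0^{\sigma_0}r(\sigma)\sigma^{-z-1}\diff\sigma$ equals
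\[
\sum_{j=0}^{n-1}G_{v^{(j)}}(z-j)\int_{-M}^M\phi_{c,j}\diff c
\]
plus a function holomorphic for $\re z<\lambda$. It has no real pole, so by Landau's theorem it converges for every $z<\lambda$.

Since also $g(\sigma)=O(\sigma^\kappa)$ at infinity, $\tilde g(z)=\int_0^{+\infty}g(\sigma)\sigma^{-z-1}\diff\sigma$ converges absolutely for $\kappa<\re z<\lambda$. By \eqref{eq:conv}, $\int k(t)g(t\sigma)\diff t=0$ for every $\sigma$, and hence $\hat k\tilde g=0$ in this strip. Thus $\tilde g=0$, and $g=0$ by uniqueness of the Mellin transform. Taking $\sigma=1$ and varying $\eta$, we find that $L_w(A_cf)=0$ for all $w$, $c$ and $f$. By \eqref{eq:RL}, $R$ vanishes identically, contrary to Lemma~\ref{lem:reg}.
\end{proof}

By Lemmas~\ref{lem:mero} and~\ref{lem:pole}, there is a least real number $p\ge-2$ that is a pole of some $G_w$. By linearity we may take $w\ge0$. Fix this $w$, let $d\ge1$ be the order of the pole, and put
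\[
\ell=\lim_{z\uparrow p}(p-z)^dG_w(z).
\]
This is a nonzero real bounded functional on $\C$, and hence a nonzero generalized function on $\R$.

\begin{lemma}\label{lem:ell}
The generalized function $\ell$ is homogeneous of degree $p$, and
\begin{equation}\label{eq:ell}
\ell(f)=0,\qquad\int_0^c\ell(A_sf)\diff s\ge0\qquad\text{for all }f\in\K,\ c\in\R.
\end{equation}
\end{lemma}

\begin{proof}
The function $G_w(z)D_t\phi-t^zG_w(z)\phi=t^z\int_1^tL_w(D_s\phi)s^{-z-1}\diff s$ is entire. Hence $\ell(D_t\phi)=t^p\ell(\phi)$, which is homogeneity. By \eqref{eq:foc}, $G_w(z)f=0$ for all $z$, so $\ell(f)=0$.

By \eqref{eq:taylor} and the minimality of $p$, the transform of the nonnegative function $\sigma^{-1}R_{D_\sigma f}(w,\sigma c)$ over a small interval $(0,\sigma_0)$ equals $G_w(z)\phi_{c,0}$ plus a meromorphic function with no pole in $(-\infty,p]$. By Landau's theorem it is nonnegative for $z<p$. Multiplying by $(p-z)^d$ and letting $z\uparrow p$ gives $\ell(\phi_{c,0})\ge0$.
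\end{proof}

The next lemma is the only place where the positivity of $\Sigma$ is needed.

\begin{lemma}\label{lem:degree}
It holds that $p>-1$.
\end{lemma}

\begin{proof}
Suppose that $p\le-1$. For $v\in C_c^\infty(J)$ and $\phi\in C_c^\infty(\R)$ we have $B(v,D_\sigma\phi)=O(1/\sigma)$ as $\sigma\downarrow0$, so
\[
H_{v,\phi}(z)=\int_0^1B(v,D_\sigma\phi)\,\sigma^{-z-2}\diff\sigma
\]
converges for $\re z<-2$. With $\psi(y)=y\phi(y)$ we have $\partial_\sigma D_\sigma\phi=-(D_\sigma\psi)'$. Hence $\partial_\sigma B(v,D_\sigma\phi)=L_v(D_\sigma\psi)-B(v',D_\sigma\psi)$, and integration against $\sigma^{-z-1}$ yields
\[
(z+1)H_{v,\phi}(z)=G_v(z)\psi-H_{v',\psi}(z-1)-B(v,\phi).
\]
By induction, all the functions $H_{v,\phi}$ extend meromorphically to $\re z<\lambda$, with no pole in $(-\infty,p)$. Take $v=w$ and $\phi\ge0$. By Landau's theorem the left-hand side is nonpositive for $z<p$. Multiplying by $(p-z)^d$ and letting $z\uparrow p$ gives $\ell(y\phi)\le0$. Thus $-y\ell$ is a positive measure. Moreover, Euler's identity gives $(y\ell)'=(p+1)\ell$. Fix $f\in\K$.

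If $p<-1$, then $\Lambda=y\ell/(p+1)$ is a positive measure with $\Lambda'=\ell$. It is nonzero and homogeneous of degree $p+1<0$. It therefore charges every neighborhood of $0$, and away from $0$ it has a density that vanishes at infinity. As $c\to+\infty$,
\[
\int_0^c\ell(A_sf)\diff s=\int A_cf\diff\Lambda-\int f\diff\Lambda\longrightarrow-\int f\diff\Lambda<0,
\]
which contradicts \eqref{eq:ell}.

If $p=-1$, then $y\ell$ is a constant $a\le0$, so $\ell$ is the derivative of $a\log|y|+b1_{\{y>0\}}$ for some $b$. Since $\int A_cf(y)\log|y|\diff y\to+\infty$, the inequality in \eqref{eq:ell} excludes $a<0$. Then $0=\ell(f)=bf(0)$, so $\ell=0$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
A homogeneous generalized function of degree $p>-1$ on $\R$ has the form $\ell(y)=ay_+^p-by_-^p$ (see \cite{H83}, Section~3.2). Testing against smooth truncations of $y_\pm^{-1-\kappa}$ shows that boundedness on $\C$ forces $p<\kappa$. By density, $\ell$ then acts on all of $\C$ by integration.

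Let $f\in\K$. Since $\ell(f)=0$ and $f(0)>0$, we have $ab>0$. As $s\to+\infty$, the densities $A_1D_{1/s}f$ concentrate at $1$, and they are bounded by $Cs^{-\kappa}|y-1|^{-1-\kappa}$. Hence
\[
s^{-p}\ell(A_sf)=\ell(A_1D_{1/s}f)\to a.
\]
As $p>-1$, \eqref{eq:ell} gives $a>0$. We may thus normalize $a=\tau$ and $b=1-\tau$ with $\tau\in(0,1)$. With $q=p+1$, the inequality in \eqref{eq:ell} becomes
\[
\E[\Lambda_{q,\tau}(\Theta X+c)-\Lambda_{q,\tau}(\Theta X)]\ge0
\]
for every $c$, every admissible $\Theta$ and every $X\in\F$ with $\rho(X)=0$. Let the support of $\Theta$ shrink to $\{1\}$. The integrand is dominated by $C(1+|X|^\kappa)$, so the inequality holds with $\Theta=1$. Taking $X=Y-\rho(Y)$ completes the proof.
\end{proof}

\section{Axiomatizations on Student models}\label{sec:student}

\subsection{Student models: Definition and properties}

For $\nu>0$, let $T_\nu$ have distribution function $F_\nu$ and density
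\[
t_\nu(y)=C_\nu(1+y^2)^{-(\nu+1)/2},\qquad C_\nu=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}.
\]
Up to scale, this is the Student distribution with $\nu$ degrees of freedom. For $N\subseteq(0,+\infty)$, let $\T_N$ consist of the laws of $\mu+\sigma T_\nu$ with $\mu\in\R$, $\sigma>0$ and $\nu\in N$. An equivariant functional on $\T_N$ is determined by its \emph{profile} $\nu\mapsto\rho(T_\nu)$, which can be any function. For $-1<p<\nu$, put
\[
m_\pm(c)=\E[(T_\nu-c)_\pm^p]=\int_0^{+\infty}y^pt_\nu(c\pm y)\diff y,\qquad r(c,\nu,p)=\frac{m_+(c)}{m_-(c)}.
\]
These functions are real analytic in $(c,\nu,p)$.

\begin{lemma}\label{lem:student}
Let $q>0$, $\tau\in(0,1)$, $p=q-1$ and $\nu>\max(p,0)$.
\begin{enumerate}[label={\alph*}),itemsep=0pt]
\item The map $r(\cdot,\nu,p)$ is a decreasing diffeomorphism of $\R$ onto $(0,+\infty)$, and $r(0,\nu,p)=1$.
\item $T_\nu$ has a unique $L^q$-quantile $c_{q,\tau}(\nu)$ at level $\tau$. It solves $r(c,\nu,p)=(1-\tau)/\tau$, has the sign of $\tau-1/2$, and is real analytic in $(q,\tau,\nu)$.
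\item If $p$ and $\nu$ tend to a common limit in $(0,+\infty)$ while $c$ stays bounded, then $r(c,\nu,p)\to1$. In particular, for $q>1$ and $\tau\ne1/2$, $|c_{q,\tau}(\nu)|\to+\infty$ as $\nu\downarrow q-1$.
\item The $L^q$-quantile at level $\tau$ is elicitable on $\T_{(\max(p,0),+\infty)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Direct differentiation shows that $u(c,\sigma)=\sigma^{-1}t_\nu(c/\sigma)$ satisfies
\[
u_{cc}+u_{\sigma\sigma}+(1-\nu)\sigma^{-1}u_\sigma=0;
\]
for $\nu<2$ it is the Poisson kernel of \cite{CS07}. By superposition, $\sigma^pm_\pm(c/\sigma)$ satisfy the same equation. Hence $m_+$ and $m_-$ both solve
\[
(1+c^2)m''+(\nu+1-2p)cm'+p(p-\nu)m=0.
\]
As $c\to+\infty$, we have $m_+(c)=O(c^{p-\nu})$, while $m_-(c)$ is at least a positive multiple of $c^p$. Thus $r\to0$. By symmetry, $r(-c,\nu,p)=1/r(c,\nu,p)$. The two solutions are therefore linearly independent, so their Wronskian never vanishes, and a) follows.

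b) For $Y=T_\nu$, the derivative of \eqref{eq:Lq} at $c$ is $q((1-\tau)m_-(c)-\tau m_+(c))$. Apply a) and the analytic implicit function theorem.

c) In this regime, both $m_+$ and $m_-$ equal $C_\nu/(\nu-p)+O(1)$.

d) We use the additive analogue of the scores in Theorem~39 of \cite{ABL23}. With $\ell(y)=\tau y_+^p-(1-\tau)y_-^p$, put
\begin{equation}\label{eq:score}
S(x,y)=\int_x^ye^{-z^2}\ell(y-z)\diff z.
\end{equation}
Then $0\le S(x,y)\le C(1+|y|^{\max(p,0)})$, and $S$ vanishes exactly on the diagonal. If $x^*$ is the $L^q$-quantile of $Y$, then $\E[\ell(Y-z)]$ has the sign of $x^*-z$, by a). Hence, for $x\ne x^*$,
\[
\E[S(x,Y)]-\E[S(x^*,Y)]=\int_x^{x^*}e^{-z^2}\E[\ell(Y-z)]\diff z>0,
\]
as required.
\end{proof}

\subsection{The elicitable functionals}

\begin{theorem}\label{th:student}
Let $N\subseteq(0,+\infty)$ be a nonempty open interval. An equivariant functional is elicitable on $\T_N$ if and only if it equals the $L^q$-quantile at level $\tau$ on $\T_N$, for some $0<q\le1+\inf N$ and $\tau\in(0,1)$.
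\end{theorem}

\begin{proof}
The `if' part is Lemma~\ref{lem:student}~d). Conversely, let $S$ be strictly consistent for $\rho$, and let $\kappa\in N$. Each $x$ is the value of $\rho$ at some translate of $T_\kappa$, under which $S(x,\cdot)$ has finite expectation. This gives condition a) of Theorem~\ref{th:general}. Conditions b) and c) hold on $\T_{N\cap(\kappa,+\infty)}$. Thus the profile $c$ of $\rho$ agrees on $N\cap(\kappa,+\infty)$ with some $c_{q,\tau}$, where $q<\kappa+1$.

Since $\kappa\in N$ is arbitrary, $c$ is real analytic on $N$. Fix one of the pairs $(q,\tau)$. By the identity theorem, $c=c_{q,\tau}$ on $N\cap(q-1,+\infty)$. If $q-1\le\inf N$, we are done. Otherwise $q-1\in N$, so $c$ is bounded near $q-1$, and Lemma~\ref{lem:student}~c) gives $\tau=1/2$. Then $c$ vanishes on $N$, and $\rho$ is the median.
\end{proof}

\begin{corollary}\label{cor:avar}
Let $\alpha\in(0,1)$ and let $N\subseteq(1,+\infty)$ be a nonempty open interval. Then $AV@R_\alpha$ is not elicitable on $\T_N$.
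\end{corollary}

\begin{proof}
The profile of $AV@R_\alpha$ is
\begin{equation}\label{eq:avar}
a(\nu)=\frac{b(\nu)}{\nu-1},\qquad b(\nu)=\frac{C_\nu}{1-\alpha}\big(1+c_{1,\alpha}(\nu)^2\big)^{(1-\nu)/2},
\end{equation}
where $b$ is positive and real analytic on $(0,+\infty)$. Suppose that $a=c_{q,\tau}$ on an open interval. Then $\tau>1/2$, and the equality extends to all $\nu>\max(1,q-1)$. If $q>2$, then only $c_{q,\tau}$ blows up at $q-1$. If $q<2$, then only $a$ blows up at $1$. Hence $q=2$.

Since $\E[T_\nu]=0$, the expectile $e=c_{2,\tau}(\nu)$ solves
\begin{equation}\label{eq:expectile}
e=\beta\,\E[(T_\nu-e)_+],\qquad\beta=\frac{2\tau-1}{1-\tau}.
\end{equation}
Put $\varepsilon=\nu-1$ and let $\varepsilon\downarrow0$. From $t_\nu(y)=C_\nu y^{-\nu-1}(1+O(y^{-2}))$ we get
\[
\E[(T_\nu-a)_+]=\frac{C_\nu a^{-\varepsilon}}{\nu\varepsilon}\big(1+O(\varepsilon^2)\big).
\]
Substituting $e=a=b/\varepsilon$ in \eqref{eq:expectile} and taking logarithms gives
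\[
\varepsilon\log\varepsilon=\nu\log b(\nu)-\log(\beta C_\nu/\nu)+O(\varepsilon^2).
\]
The right-hand side is a constant plus $O(\varepsilon)$, whereas the left-hand side is not. The claim now follows from Theorem~\ref{th:student}.
\end{proof}

\begin{remark}\upshape
The corollary also holds for real-valued scores with $\E|S(x,Y)|<+\infty$ for all $x$ and all $Y\in\T_N$. With $|S|$ in the growth bounds and a signed measure $\Sigma$, all of Section~\ref{sec:general} remains valid except Lemma~\ref{lem:degree}. It remains to exclude a nonzero homogeneous $\ell$ of degree $p\in[-2,-1]$ that annihilates $t_\nu(\cdot+a(\nu))$ for $\nu$ in an interval, and hence, by analyticity, for all $\nu>1$.

Such an $\ell$ also annihilates the density of $T_\nu/a(\nu)-1$. As $\nu\downarrow1$, these densities concentrate at $-1$. Away from $-1$, they and each of their derivatives are $O(a(\nu)^{-1}(1+|y|)^{-2})$. So $\ell$ vanishes on $(-\infty,0)$, and is thus a nonzero multiple of $(y_+^{p+2})''$. But $\int_0^{+\infty}y^{p+2}t_\nu''(y+a(\nu))\diff y>0$ once $a(\nu)>1$, a contradiction.
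\end{remark}

\begin{remark}\upshape
Under the correspondence $\tilde\rho(Y)=\exp\rho(\log Y)$ used in \cite{ABL23}, equivariance becomes $\tilde\rho(cY^\sigma)=c\tilde\rho(Y)^\sigma$ for $c,\sigma>0$. On the log-Student model associated with an open interval $N$, such a functional is therefore elicitable exactly when it solves the Orlicz equation $\E[\Phi(Y/k)]=1$ with
\[
\Phi(x)=1+\tau(\log x)_+^{q-1}-(1-\tau)(\log x)_-^{q-1},
\]
for some $q$ and $\tau$ as in Theorem~\ref{th:student}. For $q<1$, this $\Phi$ is not monotone.
\end{remark}

The interval in Corollary~\ref{cor:avar} cannot be replaced by two points. To show this, we use the fact that Student distributions are ordered in the sense of van Zwet (\cite{vZ64}). A short proof is included in the Appendix.

\begin{lemma}\label{lem:zwet}
If $0<\nu_1<\nu_2$, then $\gamma=F_{\nu_1}^{-1}\circ F_{\nu_2}$ is strictly convex on $[0,+\infty)$.
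\end{lemma}

\begin{proposition}\label{prop:two}
Let $\alpha\in[1/2,1)$ and $1<\nu_1<\nu_2$. On $\T_{\{\nu_1,\nu_2\}}$, $AV@R_\alpha$ equals an $L^q$-quantile with $1<q<1+\nu_1$. In particular, it is elicitable there, by the score \eqref{eq:score}.
\end{proposition}

\begin{proof}
Let $r_i(p)=r(a(\nu_i),\nu_i,p)$, with $a$ as in \eqref{eq:avar}. We use Jensen's inequality as in \cite{LW23}:
\[
a(\nu_1)=\E[\gamma(T_{\nu_2})\mid T_{\nu_2}>F_{\nu_2}^{-1}(\alpha)]>\gamma(a(\nu_2)).
\]
Thus $F_{\nu_1}(a(\nu_1))>F_{\nu_2}(a(\nu_2))$, which means that $r_1(0)<r_2(0)$. As $p\uparrow\nu_1$, Lemma~\ref{lem:student} gives $r_1(p)\to1$ and $r_2(p)\to r_2(\nu_1)<1$. Hence $r_1(p)=r_2(p)$ for some $p\in(0,\nu_1)$. Take $q=p+1$ and $\tau=1/(1+r_1(p))$.
\end{proof}

\subsection{Coherent risk measures}

On a nonatomic probability space, each law-invariant coherent risk measure $\rho\colon L^1\to\R$ has a Kusuoka representation
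\[
\rho(Y)=\sup_{m\in\mathcal M}\int AV@R_u(Y)\,m(\mathrm{d}u),
\]
where $\mathcal M$ is a set of probability measures on $[0,1)$ (\cite{K01}, \cite{S13}).

\begin{theorem}\label{th:coherent}
Let $N\subseteq(1,+\infty)$ be a nonempty open interval.
\begin{enumerate}[label={\alph*}),itemsep=0pt]
\item If $\inf N=1$, then every law-invariant coherent risk measure $\rho\colon L^1\to\R$ that is elicitable on $\T_N$ agrees on $\T_N$ with an expectile at a level $\tau\ge1/2$.
\item If $N$ is bounded and $\inf N>1$, then there is a law-invariant coherent risk measure $\rho\colon L^1\to\R$ that is elicitable on $\T_N$ and agrees on $\T_N$ with no expectile.
\end{enumerate}
\end{theorem}

\begin{proof}
a) By Theorem~\ref{th:student}, the profile is $c_{q,\tau}$ with $q\le2$. The mean is the expectile at level $1/2$, so suppose that $\rho$ is not the mean. Then some $m\in\mathcal M$ charges $[\alpha,1)$ for some $\alpha>0$. By \eqref{eq:avar},
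\[
\rho(T_\nu)\ge m([\alpha,1))\,AV@R_\alpha(T_\nu)\to+\infty\qquad\text{as }\nu\downarrow1.
\]
For $q<2$, the function $c_{q,\tau}$ is bounded near $1$. Hence $q=2$ and $\tau>1/2$.

b) We perturb the Kusuoka representation of an expectile (for which see \cite{BKMR14}). Choose compact intervals $I_0,I\subset(1,+\infty)$ with $\overline N\subset\operatorname{int}I_0$ and $I_0\subset\operatorname{int}I$. Let $e(\nu)=c_{2,\tau}(\nu)$ and $u^*(\nu)=F_\nu(e(\nu))$. By \eqref{eq:expectile} and analyticity,
\[
u^*(\nu)=\frac12+\beta\,\frac{C_\nu^2}{\nu-1}+O(\beta^2)\qquad\text{in }C^1(I),\text{ as }\beta\to0.
\]
The digamma function $\Psi$ is strictly concave, so
\[
\frac{\mathrm{d}}{\mathrm{d}\nu}\log C_\nu^2=\Psi\Big(\frac{\nu+1}2\Big)-\Psi\Big(\frac\nu2\Big)
<\frac12\Big(\Psi\Big(\frac{\nu+1}2\Big)-\Psi\Big(\frac{\nu-1}2\Big)\Big)=\frac1{\nu-1}.
\]
Hence $C_\nu^2/(\nu-1)$ has a negative derivative. We fix $\beta>0$, and with it $\tau>1/2$, so small that $(u^*)'<0$ on $I$. Let $W=u^*(I_0)$, a compact interval in $(0,1)$, and put
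\[
Q_q(u,\nu)=\frac{(1-u)\,AV@R_u(T_\nu)}{c_{q,\tau}(\nu)},\qquad(u,\nu)\in W\times I.
\]
For $q=2$, equation \eqref{eq:expectile} gives
\[
Q_2(u,\nu)=1-u+\frac1\beta-\frac1{e(\nu)}\int_{u^*(\nu)}^u\big(F_\nu^{-1}(s)-e(\nu)\big)\diff s.
\]
On $W\times I$, the integral is at least a fixed positive multiple of $(u-u^*(\nu))^2$. Therefore $Q_2(u,\cdot)$ has the unique maximizer $(u^*)^{-1}(u)$ on $I$, and its second derivative there is negative, uniformly in $u\in W$. The maximum value is $1-u+1/\beta$.

As $q\to2$, we have $Q_q\to Q_2$ in $C^2(W\times I)$. So, for $q<2$ close to $2$, the function $Q_q(u,\cdot)$ still has a unique maximizer $\nu_q(u)$ on $I$. This maximizer is continuous in $u$ and uniformly close to $(u^*)^{-1}(u)$, and the maximum value $M(u)$ exceeds $1-u$. By the intermediate value theorem we can fix such a $q$ with $\nu_q(W)\supseteq N$. Put $\xi(u)=(1-u)/M(u)\in(0,1)$ and
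\[
\rho(Y)=\max_{u\in W}\big\{(1-\xi(u))\E[Y]+\xi(u)\,AV@R_u(Y)\big\}.
\]
This is a finite, law-invariant coherent risk measure on $L^1$. For $\nu\in N$,
\[
\rho(T_\nu)=c_{q,\tau}(\nu)\max_{u\in W}\frac{Q_q(u,\nu)}{M(u)}=c_{q,\tau}(\nu),
\]
so $\rho$ is elicitable on $\T_N$.

If $c_{q,\tau}=c_{2,\tau'}$ on $N$, then $\tau'>1/2$ and the equality extends to $(1,+\infty)$. This is impossible, because $c_{q,\tau}$ is bounded near $1$ and $c_{2,\tau'}$ is not.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By a) and Baire's theorem, there is $M$ such that
\[
Z=\Big\{x\in[-M,M]:\int S(x,y)(1+|y|)^{-1-\kappa}\diff y\le M\Big\}
\]
is not meager. The boundary of $\overline Z$ is nowhere dense. Hence $Z\cap J$ is not meager for some component $J$ of the interior of $\overline Z$, and it is dense in $J$. For each $f\in\K$, the functions $U_f(x,\cdot)$ with $x\in Z$ have a common modulus of continuity $\omega_f$ on $J$, since
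\[
|U_f(x,\mu)-U_f(x,\mu')|\le M\|A_\mu f-A_{\mu'}f\|.
\]
Fix $f_0\in\K$ and $\mu_0\in Z\cap J$. As $Z\cap J$ is not meager, \eqref{eq:U} shows that for some $\delta>0$ the set
\[
Z'=\{x\in Z\cap J:U_{f_0}(x,\mu_0)\ge U_{f_0}(\mu_0,\mu_0)+\delta\}
\]
is dense in a nonempty open interval $J'\subseteq J$. Choose step functions $e_n\colon J\to Z\cap J$ with $|e_n(x)-x|\le1/n$ and $e_n(J')\subseteq Z'$.

The measures $(1+|y|)^{-1-\kappa}S(e_n(x),y)\diff x\diff y$ on $J\times\R$ have bounded mass. Along a subsequence, they converge weak$^*$ in the dual of $C_0(J\times\R)$. We write the limit as $(1+|y|)^{-1-\kappa}\Sigma$. For $f$, $w$ and $h$ as in the statement, it follows that
\begin{equation}\label{eq:limit}
R_f(w,h)=\lim_n\int w(\mu)\big[U_f(e_n(\mu-h),\mu)-U_f(e_n(\mu),\mu)\big]\diff\mu.
\end{equation}
Applying \eqref{eq:U} at the location $e_n(\mu)$, we find that, for every $x\in Z$,
\[
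U_f(e_n(\mu),\mu)\le U_f(x,\mu)+2\omega_f(1/n).
\]
The choice $x=e_n(\mu-h)$ gives $R_f(w,h)\ge0$. For $f=f_0$ and $\mu-h\in J'$, the choice $x=\mu_0$ shows that the bracket in \eqref{eq:limit} is at least
\[
\delta-2\omega_{f_0}(|\mu-\mu_0|)-2\omega_{f_0}(1/n).
\]
Hence $R_{f_0}(w,h)>0$ if $\mu_0-h\in J'$ and $w\ge0$ is nonzero and supported sufficiently close to $\mu_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zwet}]
The function $\gamma$ is odd and real analytic, $\gamma'>0$, and $\gamma(y)/y\to+\infty$ as $y\to+\infty$. We first show that a line $y\mapsto sy+t$ with $s>0$ meets its graph at most three times, counting multiplicities. Otherwise $F_{\nu_1}(sy+t)-F_{\nu_2}(y)$ has at least four zeros. It also vanishes at $\pm\infty$, so its derivative has at least five. Then the derivative of $\log t_{\nu_1}(sy+t)-\log t_{\nu_2}(y)$ has at least four zeros. This is impossible, as it is a rational function whose numerator is a cubic with leading coefficient $(\nu_2-\nu_1)s^2$.

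Suppose that $\gamma$ is not convex on $[0,+\infty)$. Since $\gamma$ is superlinear, its greatest convex minorant there is affine on some interval $[y_1,y_2]$, with $0\le y_1<y_2<+\infty$, and touches $\gamma$ at both ends. If $y_1>0$, the corresponding line is tangent to the graph at $y_1$ and $y_2$. If $y_1=0$, it is tangent at $y_2$ and $-y_2$. Either case gives at least four intersections. Hence $\gamma$ is convex on $[0,+\infty)$, and strictly so because it is analytic and not affine.
\end{proof}

\end{document}
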